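\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma]{natbib}
\numberwithin{equation}{section}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\ABF}{\mathrm{ABF}}
\newcommand{\N}{\mathrm{N}}
\newtheorem{prop}{PROPOSITION}
\newtheorem{lemma}{LEMMA}

\title{\bf Approximate Bayes Factors in Genetic Association Analysis:
A Short Proof of the Error Bound for Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the approximate Bayes factors that Wen proposed for genetic
association analysis with linear mixed models. We give a short, self-contained
proof that their relative error is $O(1/n)$ for every value of the tuning
parameter. The proof does not use Laplace's method. It writes the error as one
posterior average and pairs each point with its mirror image about the plug-in
estimate. We work under the regularity requirements of the original derivation,
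stated uniformly in $n$. We also show that the bound is false without some such
restriction, and we verify the requirements under the null model and local
alternatives.
\end{abstract}

\section{Introduction}

Linear mixed models (LMM) are a standard way to adjust for relatedness and
population structure in genetic association studies \citep{Kang2010,Zhou2012}.
Bayesian model comparison under an LMM calls for integration over two variance
parameters, which is costly when repeated for every SNP or SNP set. Building on
\cite{Wakefield2009} and \cite{Wen2014}, \cite{Wen2015} proposed a family of
closed-form approximate Bayes factors in which these parameters are replaced by
estimates. Proposition 1 of that paper, its main theoretical result, states that
each member of the family has relative error $O(1/n)$.

The original proof, which is the only one we know of, relies on two outside
results. The Bayes factor for known variances is taken from Lemma 1 of
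\cite{Wen2014}. The numerator and the denominator are then each evaluated by
Laplace's method, with its $O(1/n)$ remainder. Most of the work lies in that
remainder. It is usually established by expanding the exponent to fourth order
and controlling the distance from a normal integral over several regions
\citep{Kass1990,Kass1997}.

In this paper, we prove the bound without either result. We first express the
relative error as a single average under the null posterior. We then add the
contributions of each pair of points placed symmetrically about the estimate.
The first-order terms cancel, and crude inequalities suffice for what remains.
Neither marginal likelihood is approximated, and no Hessian determinant appears.
The whole proof is Appendix A.

The ingredients have a history. That a posterior mean is within $O(1/n)$ of its
plug-in value is classical \citep{Tierney1986}, and \cite{Kass1992} studied the
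related insensitivity of Bayes factors to the prior on nuisance parameters.
Antithetic pairing was used to accelerate posterior integration by
\cite{Geweke1988}. Central symmetry also gives the $1/n$ accuracy of normal
approximations on symmetric sets in \cite{Spokoiny2019}, and it underlies the
symmetrized posterior of \cite{Pozza2024}. Our contribution is to use the pairing
directly, with no normal approximation, as a complete proof of Wen's result.

\section{Model and Notations}

The Bayesian linear mixed effect model (BLMM) of \cite{Wen2015} is
\begin{equation}\label{lmm}
 y=X\alpha+G\beta+u+e,\qquad u\sim\N(0,\lambda\tau^{-1}K),\qquad
 e\sim\N(0,\tau^{-1}I).
\end{equation}
Here $y$ holds $n$ phenotypes, $X$ is an $n\times q$ covariate matrix of full
column rank, $G$ is any $n\times p$ genotype matrix, and $K$ is a known positive
semidefinite matrix. The parameter $\theta=(\lambda,\tau)$ has a prior density
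$\pi$, possibly improper, on a set $D\subset[0,\infty)\times(0,\infty)$. Given
$\theta$, the vectors $\alpha,\beta,u,e$ are independent, with
$\alpha\sim\N(0,\Psi)$ and $\beta\sim\N(0,W)$. The matrix $W$ may be singular
and may depend on $\theta$. The Bayes factor is
\begin{equation}
 \BF(W)=\lim_{\Psi^{-1}\to0}\frac{p(y\mid W)}{p(y\mid W=0)}.
\end{equation}

We write $\Sigma=I+\lambda K$ and
\[
 P=\Sigma^{-1}-\Sigma^{-1}X(X'\Sigma^{-1}X)^{-1}X'\Sigma^{-1},\qquad
 A=\tau G'PG,\qquad s=\tau G'Py .
\]
The null and full residual sums of squares, and their scaled difference, are
\[
 R_0=y'Py,\qquad R_1=\min_\beta\,(y-G\beta)'P(y-G\beta),\qquad
 Q=\tau(R_0-R_1).
\]
If $A$ is invertible, the generalized least squares estimate of $\beta$ is
$\hat\beta=A^{-1}s$, its variance is $\hat V=A^{-1}$, and
$Q=\hat\beta'\hat V^{-1}\hat\beta$. If $G$ is collinear, we read $\hat V^{-1}$ as
$A$ and $\hat V^{-1}\hat\beta$ as $s$.

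\section{Approximate Bayes Factors in the BLMM}

Fix a tuning parameter $\kappa\in[0,1]$. Following \cite{Wen2015}, we define
\begin{align}
 B(\theta)&=|I+AW|^{-1/2}\exp\left(\tfrac12\,s'W(I+AW)^{-1}s\right),\label{B}\\
 g(\theta)&=\tfrac n2\log\tau-\tfrac12\log|\Sigma|
   -\tfrac\tau2\left[(1-\kappa)R_0+\kappa R_1\right],\label{g}\\
 h(\theta)&=\pi(\theta)\,\tau^{-q/2}\,|X'\Sigma^{-1}X|^{-1/2}\,e^{-\kappa Q/2}.
   \label{h}
\end{align}
The estimate $\check\theta$ is the maximizer of $g$ over $D$. It is the MLE of the
null model when $\kappa=0$, and that of the full model when $\kappa=1$. A check
on any other symbol denotes its value at $\check\theta$. We normalize by setting
$\bar B=B/\check B$, $\bar h=h/\check h$ and $\bar g=g-\check g$.

The original proposition is printed without hypotheses, but its proof lists the
requirements of Laplace's method. The amplitudes $h$ and $Bh$ must be smooth and
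positive, and $g$ must be smooth, have a unique interior maximum and grow
linearly in $n$. Since all these functions change with $n$, the requirements have
to hold uniformly. We state them as follows. There are constants $c,C,\delta>0$,
independent of $n$, such that the disc
$U=\{\theta:|\theta-\check\theta|\le\delta\}$ lies in $D$ and:
\begin{enumerate}
\item[(C1)] \emph{Smooth positive amplitudes.} On $U$, $\log h$ is $C$-Lipschitz,
 and the first and second derivatives of $\log B$ are bounded by $C$.
\item[(C2)] \emph{A unique, nondegenerate maximum.} On $D$,
 $\bar g\le-cn\min(|\theta-\check\theta|^2,\delta^2)$.
\item[(C3)] \emph{A smooth exponent of order $n$.} On $U$, the second and third
 derivatives of $g$ are bounded by $Cn$.
\item[(C4)] \emph{Convergent integrals.}
 $\int_D(1+\bar B)\,\bar h\,e^{\bar g/2}\,d\theta\le C$.
\end{enumerate}
The main result is the following proposition, proved in Appendix A.

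\begin{prop}[\citealp{Wen2015}]\label{main}
For any $\kappa\in[0,1]$, let
\[
 \ABF(W,\kappa)=B(\check\theta)=|I+\check V^{-1}\check W|^{-\frac12}
 \exp\left(\tfrac12\check\beta'\check V^{-1}
 \check W(I+\check V^{-1}\check W)^{-1}\check V^{-1}\check\beta\right).
\]
Under (C1)--(C4),
\[
 \BF(W)=\ABF(W,\kappa)\left(1+O\left(\frac1n\right)\right),
\]
where the implied constant depends only on $c$, $C$ and $\delta$.
\end{prop}

\noindent{\bf Remark 1.} The conditions ask for no more than the usual hypotheses
of Laplace's method. In its standard setting, the amplitudes are fixed, smooth
and positive, $g/n$ is a fixed smooth function with a well-separated
nondegenerate interior maximum, and the integrals converge for some $n$. Then
(C1)--(C4) hold for all large $n$. Condition (C4) and the part of (C2) outside $U$
serve only to control the tails. It would suffice that both posteriors of
$\theta$ give mass $O(1/n)$ to $D\setminus U$.

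\medskip
\noindent{\bf Remark 2.} The conditions are in fact weaker, because the prior need
only be Lipschitz near $\check\theta$. If it has a corner there, Laplace's formula
for each marginal likelihood can be in error by a relative amount of order
$n^{-1/2}$, while Proposition \ref{main} still applies.

\medskip
\noindent{\bf Remark 3.} The factor $\tau^{-q/2}|X'\Sigma^{-1}X|^{-1/2}$ in
(\ref{h}) comes from integrating out $\alpha$ and is absent from the displays of
\cite{Wen2015}. It is common to both models and has no effect on the argument.

\subsection{Scope of the regularity conditions}

The next two results explain what the conditions exclude and what they cover.
Neither is used in the proof of Proposition \ref{main}.

\subsubsection{Connection with the score statistic}

Some restriction on the data is unavoidable. To see this, take the prior
$W=a\hat V$ with fixed $a>0$, which is treated in Section 3.1.1 of
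\cite{Wen2015}. Let $T$ be the score statistic, that is, the value of $Q$ at the
null MLE.

\begin{prop}\label{nec}
Suppose that $D=\Lambda\times(0,\infty)$, $A$ is invertible, and both MLEs exist.
Then
\[
 \log\frac{\ABF(a\hat V,1)}{\ABF(a\hat V,0)}\ \ge\ \frac{a}{2(1+a)}\,\frac{T^2}{n}.
\]
\end{prop}

The proof is in Appendix B. Thus the $O(1/n)$ bound can hold for both $\kappa=0$
and $\kappa=1$ only if $T$ stays bounded. A fixed nonzero effect ordinarily makes
$T$ of order $n$, and the two approximations then differ by an exponentially large
factor. The original proposition must therefore be read together with its
regularity requirements.

\subsubsection{Null model and local alternatives}

When the signal is bounded, the conditions follow from plain assumptions on the
model. The proof is in Appendix C.

\begin{prop}\label{suff}
Let $p$ and $q$ be fixed, and let $D\subset(0,\infty)^2$ be a fixed compact
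rectangle with $\theta_0$ in its interior. Assume that
\begin{enumerate}
\item[(i)] $y$ follows (\ref{lmm}) with $\theta=\theta_0$ and nonrandom
 $\alpha,\beta$, where $|G\beta|=O(1)$;
\item[(ii)] the eigenvalues $k_1,\dots,k_n$ of $K$ are uniformly bounded, and
 their empirical variance is bounded away from zero;
\item[(iii)] $\pi$ is a fixed probability density, positive and Lipschitz near
 $\theta_0$;
\item[(iv)] $W=\Phi$ or $W=\tau^{-1}\Phi$, for any positive semidefinite $\Phi$
 that is free of $\theta$.
\end{enumerate}
Then for each $\kappa\in[0,1]$ and $\varepsilon>0$ there are $c,C,\delta$ such that
(C1)--(C4) hold with probability at least $1-\varepsilon$ for all large $n$.
Hence $\BF(W)=\ABF(W,\kappa)(1+O_p(1/n))$.
\end{prop}

\section{Discussion}

We have shown that the $O(1/n)$ bound follows from Gaussian integration and one
reflection. The argument also explains the rate. Over the range $n^{-1/2}$ of the
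null posterior, the known-variance Bayes factor changes by a relative amount of
order $n^{-1/2}$. To first order this change is odd about $\check\theta$, so it
contributes only through the asymmetry of the posterior, which is again of order
$n^{-1/2}$. The tuning parameter merely selects the center of the reflection.
Proposition \ref{nec} adds a practical caution: for the strongest association
signals, the choice of $\kappa$ can matter a great deal.

\appendix

\section{Bayes Factor Derivation}

This section contains the complete proof of Proposition \ref{main}.

\subsection{Exact Bayes factor as a posterior average}

\begin{lemma}\label{avg}
$\displaystyle \BF(W)=\int_D B\,h\,e^{g}\,d\theta\Big/\int_D h\,e^{g}\,d\theta$.
\end{lemma}

\begin{proof}
Multiply both marginal likelihoods by the normalizing constant of the prior on
$\alpha$. That prior becomes $\exp(-\alpha'\Psi^{-1}\alpha/2)$, which is at most
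$1$ and tends to $1$. By dominated convergence we may therefore integrate $\alpha$
against Lebesgue measure; the integrals found below are finite by (C4).

Given $\alpha,\beta,\theta$, we have $y\sim\N(X\alpha+G\beta,\tau^{-1}\Sigma)$.
Integrating out $\alpha$ and multiplying by $\pi$ gives, up to a constant,
\[
 \pi\,\tau^{\frac{n-q}2}|\Sigma|^{-\frac12}|X'\Sigma^{-1}X|^{-\frac12}
 e^{-\frac\tau2(y-G\beta)'P(y-G\beta)}
 =h\,e^{g}\cdot e^{s'\beta-\frac12\beta'A\beta}.
\]
Under the null model the last factor is $1$. Under the alternative, write $W=LL'$
and $\beta=L\xi$ with $\xi\sim\N(0,I)$. Completing the square in $\xi$ shows that
the last factor has mean
\[
 |I+L'AL|^{-\frac12}\exp\left(\tfrac12\,s'L(I+L'AL)^{-1}L's\right).
\]
This is $B$, because $|I+L'AL|=|I+AW|$ and $(I+L'AL)^{-1}L'=L'(I+AW)^{-1}$.
\end{proof}

\subsection{Error of the approximate Bayes factor}

We write $\lesssim$ for inequality up to a constant depending only on
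$c,C,\delta$. In the coordinate $t=\theta-\check\theta$, put $b=\bar B-1$ and
$w=\bar h\,e^{\bar g}$. Then $b(0)=0$, $w(0)=1$, and Lemma \ref{avg} becomes
\begin{equation}\label{err}
 \frac{\BF(W)}{\ABF(W,\kappa)}-1=\frac{\int_D b\,w}{\int_D w}.
\end{equation}
We show that the numerator is $O(n^{-2})$ and that the denominator is at least of
order $n^{-1}$.

Let $|t|\le\delta$. By (C1) and (C2),
\begin{equation}\label{one}
 |b(t)|\lesssim|t|,\qquad |b(t)+b(-t)|\lesssim|t|^2,\qquad
 w(\pm t)\lesssim e^{-cn|t|^2}.
\end{equation}
The gradient of $g$ vanishes at its maximum, so its quadratic Taylor polynomial is
even in $t$. Hence (C1) and (C3) give $|\log w(t)-\log w(-t)|\lesssim|t|+n|t|^3$.
Since $|e^{x_1}-e^{x_2}|\le|x_1-x_2|\max(e^{x_1},e^{x_2})$, it follows that
\begin{equation}\label{two}
 |w(t)-w(-t)|\lesssim(|t|+n|t|^3)\,e^{-cn|t|^2}.
\end{equation}

The disc $U$ is invariant under $t\mapsto-t$, so
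$\int_U b(-t)w(t)\,dt=\int_U b(t)w(-t)\,dt$. Therefore
\[
 2\int_U b\,w=\int_U\big[b(t)+b(-t)\big]\,w(t)\,dt
             +\int_U b(t)\,\big[w(t)-w(-t)\big]\,dt .
\]
Inserting (\ref{one}) and (\ref{two}) and substituting $t=x/\sqrt n$, we obtain
\[
 \left|\int_U b\,w\right|\lesssim
 \int_{\mathbb R^2}(|t|^2+n|t|^4)\,e^{-cn|t|^2}dt
 =\frac1{n^2}\int_{\mathbb R^2}(|x|^2+|x|^4)\,e^{-c|x|^2}dx\lesssim\frac1{n^2}.
\]
Outside $U$, (C2) gives $|b|\,w\le e^{-cn\delta^2/2}(1+\bar B)\,\bar h\,e^{\bar g/2}$.
By (C4), this region contributes at most $Ce^{-cn\delta^2/2}\lesssim n^{-2}$.

Finally, on the disc $|t|\le\delta/\sqrt n$, (C1) and (C3) give
$|\log w|\lesssim|t|+n|t|^2\lesssim1$. Hence $\int_D w\gtrsim n^{-1}$, and
(\ref{err}) is $O(1/n)$. This proves Proposition \ref{main}. \qed

\section{Connection between the Wald and score statistics}

We prove Proposition \ref{nec} by a quantitative form of the classical ordering of
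these statistics \citep{Berndt1977,Breusch1979}. For $W=a\hat V$, (\ref{B}) reads
\[
 B=(1+a)^{-p/2}\exp\left(\frac{a\,Q}{2(1+a)}\right).
\]
It is therefore enough to show that the Wald statistic, the value of $Q$ at the
full MLE, is at least $T+T^2/n$.

For $\kappa\in\{0,1\}$ and given $\lambda$, $g$ is maximized at $\tau=n/R_\kappa$.
Its maximum is $\ell_\kappa(\lambda)=-\frac n2\log R_\kappa-\frac12\log|\Sigma|$
plus a constant. Let $\tilde\lambda$ maximize $\ell_0$, let $\hat\lambda$ maximize
$\ell_1$, and put $r=R_0/R_1$. Since $\ell_1-\ell_0=\frac n2\log r$, we have
$r(\hat\lambda)\ge r(\tilde\lambda)$. Also $T=n(1-1/r(\tilde\lambda))\in[0,n)$.
The Wald statistic thus satisfies
\[
 n\big(r(\hat\lambda)-1\big)\ge n\big(r(\tilde\lambda)-1\big)
 =\frac{T}{1-T/n}\ge T+\frac{T^2}{n}. \qquad\qed
\]

\section{Verification of the regularity conditions}

This section proves Proposition \ref{suff}. Since $PX=0$, we may take $\alpha=0$.
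We may also take $X'X=I$, which changes $h$ by a constant factor. Then $y$ is
normal, and its mean and covariance have bounded norms. The matrices
$\Sigma^{-1}$, $(X'\Sigma^{-1}X)^{-1}$ and $P$, and each of their derivatives, have
bounded operator norm. For a function $f$ of $\lambda$ on a fixed interval,
$\sup|f|$ is at most a constant times $\int(|f|+|\partial_\lambda f|)$. Moment
bounds for all derivatives at each $\lambda$ therefore give bounds in probability
that are uniform on $D$.

\subsection{The amplitudes}

Write $(I-XX')G=FH$, where $F$ has at most $p$ orthonormal columns and $H$ has full
row rank. (If the left side is zero, then $Q=0$ and $B=1$.) Put $M=\tau F'PF$ and
$z=\tau F'Py$, so that $A=H'MH$, $s=H'z$ and $Q=z'M^{-1}z$.

On the orthogonal complement of the columns of $X$, the eigenvalues of $P$ lie in
$[\|\Sigma\|^{-1},1]$. Hence $M$, $M^{-1}$ and their derivatives are bounded. Each
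derivative of $z$ is a normal vector with bounded mean and covariance. So $z$, $Q$
and their derivatives are uniformly $O_p(1)$, and the same holds for the
derivatives of $\log(h/\pi)$.

With $J=M^{-1}+HWH'$, formula (\ref{B}) becomes
\[
 2\log B=Q-\log|M|-\log|J|-z'M^{-1}J^{-1}M^{-1}z .
\]
We have $J^{-1}\preceq M$. By (iv), each first or second derivative of $J$ lies
between $-C_1J$ and $C_1J$ for a constant $C_1$. The first two derivatives of
$\log|J|$ and $J^{-1}$ are therefore bounded, and those of $\log B$ are uniformly
$O_p(1)$.

We show below that $\check\theta\to\theta_0$ in probability. Together with (iii),
this gives (C1) for small $\delta$. It also gives (C4), because $\bar B=O_p(1)$,
$\bar h=O_p(1)\,\pi$ and $\bar g\le0$ throughout $D$.

\subsection{The exponent}

Recall that $g=\frac n2\log\tau-\frac12\log|\Sigma|-\frac\tau2y'Py+\frac\kappa2Q$.
Each derivative of $y'Py$ has variance $O(n)$. Because $q$ is fixed and
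$|G\beta|=O(1)$, the mean of $y'Py$ differs from
$\tau_0^{-1}\mathrm{tr}[\Sigma^{-1}(I+\lambda_0K)]$ by a function that is bounded
along with its derivatives. Up to an additive constant, $g/n$ and its first three
derivatives are thus uniformly within $O_p(n^{-1/2})$ of those of
\[
 f_n(\theta)=\frac1{2n}\sum_{i=1}^n(\log\rho_i-\rho_i+1),\qquad
 \rho_i=\frac{\tau(1+\lambda_0k_i)}{\tau_0(1+\lambda k_i)} .
\]
The derivatives of $f_n$ are bounded, which gives (C3).

The $\rho_i$ lie in a fixed compact subset of $(0,\infty)$, so
$\log\rho_i-\rho_i+1\le-c_0(1/\rho_i-1)^2$ for some $c_0>0$. Moreover,
\[
 \frac1{\rho_i}-1=\frac{\tau_0\,(v_1+v_2k_i)}{1+\lambda_0k_i},\qquad
 v=\left(\frac1\tau-\frac1{\tau_0},\ \frac\lambda\tau-\frac{\lambda_0}{\tau_0}\right).
\]
By (ii), the average of $(v_1+v_2k_i)^2$ is at least a constant times $|v|^2$, and
hence at least a constant times $|\theta-\theta_0|^2$. So $f_n(\theta_0)=0$ and
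$f_n(\theta)\le-c_1|\theta-\theta_0|^2$ on $D$, for some $c_1>0$.

It follows that $\check\theta\to\theta_0$ in probability and that
$\nabla^2f_n(\theta_0)\preceq-2c_1I$. For a small fixed $\delta$, with probability
tending to one, we then have $|\check\theta-\theta_0|\le\delta/2$ and
$\nabla^2g\preceq-c_1nI$ on $U$. Taylor's theorem gives
$\bar g\le-c_1n|\theta-\check\theta|^2/2$ on $U$. Outside $U$ we have
$|\theta-\theta_0|\ge\delta/2$, so
\[
 \bar g(\theta)\le g(\theta)-g(\theta_0)\le-c_1n\delta^2/4+O_p(\sqrt n).
\]
Hence (C2) holds with $c=c_1/8$, with probability tending to one. \qed

\end{document}
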